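\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pmax}{\pi_{\max}}
\allowdisplaybreaks

\begin{document}

\title{A Minimax View on Storage Control and Sizing under Arbitrarily Dependent Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly what unknown demand costs the owner of an ideal battery (lossless, with no rate limits and no export) under every Time-of-Use (ToU) tariff that ends the day at its lowest rate. One sequence of virtual reservations, computed from the tariff alone, attains both the best competitive ratio for savings and the minimax regret among all adaptive and randomized policies. The ratio equals the largest reservation. It obeys the tight bound $1+\ln(\pmax/\delta)$, where $\pmax$ is the daily value of a unit battery under unlimited demand and $\delta$ is the gap between the two lowest rates. We also treat any bounded price process with a known law, allowing conversion losses. There, a policy with no demand model has expected regret at most $\pmax/e$ per unit of capacity, against any controller that knows the demand law but has no extra price information. The constant $1/e$ is best possible. For ideal batteries under ToU pricing, we obtain the exact perfect-foresight return above which an investment is profitable under every demand law.
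\end{abstract}

\section{Introduction}

As renewable generation grows, electricity prices vary more within the day, and users have more reason to install storage. A user who cannot export benefits from a stored unit only if demand appears while the price is high. The value of the battery therefore depends on the joint law of demand across the day, which is seldom known.

\subsection{Opportunities and Challenges}

Wang, Wang, Yu and Wu \cite{wang} solve the control and sizing problems for multi-peaked ToU tariffs with independent demands of known distribution. Their policy is a fixed sequence of \emph{virtual reservations}, truncated at the capacity. They leave dependent demand open, noting that a fixed sequence may then fail to be optimal. They also name dynamic pricing as their longer-term goal.

The difficulty lies in recharging between peaks. Energy bought in a valley loses money if the next peak brings no demand. An adaptive policy could use its earlier gains to pay for this risk, so one would expect history to matter.

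We show that in the worst case it does not. For an ideal battery under any ToU tariff ending at its lowest rate, a single virtual reservation sequence is minimax optimal at every capacity (Theorem~\ref{thm:tou}). Its largest entry $\Lambda$ is the optimal competitive ratio. It is also exactly the largest factor by which fixed reservations can fall short of adaptive control under dependent demand (Corollary~\ref{cor:history}).

We then allow losses and any bounded price process with a known law. For each $\rho\ge1$, an explicit policy with no demand model earns savings $S$ with
\begin{equation}\label{eq:intro}
\E S^*\le \rho\,\E S+C\pmax e^{-\rho}.
\end{equation}
Here $C$ is the capacity, and $S^*$ is the savings of any controller with no extra information about future prices (Theorem~\ref{thm:dyn}). For ideal batteries, the bound is attained in the limit by ToU tariffs of \emph{any} shape whose rises are split into small steps (Corollary~\ref{cor:log}). In that limit, the number and the arrangement of the peaks matter only through $\pmax$.

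\subsection{Related Work}

For specified stochastic models, threshold policies and sizing rules appear in \cite{ven,harsha,wang}. Chau \emph{et al.} \cite{chau} and Yang \emph{et al.} \cite{yang} let both prices and demands be adversarial. They bound the ratio of total bills, which does not guarantee any fraction of the savings. Mo \emph{et al.} \cite{mo} treat demand charges. Work on trading prophets \cite{correa,azar,aggarwal,ocrs} and on regret in trading with storage \cite{stars} allows repeated buying and selling, but assumes independent arrivals.

The closest results concern a stock that is never replenished. Ball and Queyranne \cite{ball} find the optimal competitive ratio for booking limits, and Lan \emph{et al.} \cite{lan} also treat regret. For a tariff that only rises until the final period, Theorem~\ref{thm:tou} recovers their solution for unrestricted demand. The ratio $1+\ln\theta$ for a price range $\theta$, and the exponential marginal values that give it, come from one-way trading \cite{elyaniv,lin}. The lines in (\ref{eq:intro}) are tangent to the curve $u=v-v\ln v$, which Hill and Kertz \cite{hill} found for a single stopping decision under arbitrary dependence. Our contribution is to handle unlimited recharging at varying prices. The rounding in Lemma~\ref{lem:round} is related to the unit decomposition of inventory theory \cite{muh}.

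Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the results, and Section~\ref{sec:example} an example. Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{System Model}\label{sec:model}

A day has $n$ periods with rates $\pi_1,\dots,\pi_n$, not all equal, and $\pi_n=\min_t\pi_t$. Put $p_t=\pi_t-\pi_n$ and $p_0=0$. The demand in period $t$ is $X_t\ge0$, and the battery holds $r_t$ at the end of that period. A \emph{schedule} satisfies
\begin{equation}\label{eq:feas}
r_0=r_n=C,\quad 0\le r_t\le C,\quad r_t\ge r_{t-1}-X_t .
\end{equation}
Compared with having no battery, it saves
\[
S=\sum\nolimits_{t=1}^n p_t(r_{t-1}-r_t).
\]

\subsection{Assumptions}

\textbf{A1}. Demand is inelastic, and energy cannot be exported.

\textbf{A2}. The battery is lossless and has no rate limits.

\textbf{A3}. The rates are known in advance.

We make no assumption on the distribution or dependence of the demands. Section~\ref{sec:dyn} relaxes A2 and A3.

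\subsection{Minimax Formulation}

A \emph{policy} chooses $r_t$ after seeing $X_1,\dots,X_t$. Randomization does not help: by linearity, the mean of a randomized policy is a policy with the same expected savings. A \emph{reservation policy} fixes levels $N_t\in[0,C]$, with $N_0=N_n=C$, and sets
\[
r_t=\max\{r_{t-1}-X_t,\,N_t\}.
\]

Let $\OPT(X)$ be the largest savings of any schedule, chosen with hindsight. For $\rho>0$ define
\begin{equation}\label{eq:R}
R(\rho)=\frac1C\inf_{\text{policies}}\ \sup_X\ \big[\OPT(X)-\rho S(X)\big].
\end{equation}
By scaling, $R$ does not depend on $C$. The minimax regret per unit of capacity is $R(1)$. The optimal competitive ratio is $\Lambda=\inf\{\rho:R(\rho)=0\}$. As in \cite{wang}, the value of a unit battery under unlimited demand is
\[
\pmax=\sum\nolimits_{t=0}^{n-1}(p_{t+1}-p_t)^+ .
\]

\section{Optimal Storage Control and Sizing}\label{sec:main}

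We first solve (\ref{eq:R}) exactly. We then turn to dynamic pricing, and finally to investment.

\subsection{Optimal Control Policy}

A \emph{block} at level $\lambda\ge0$ is a maximal run $I=\{i+1,\dots,k\}$ of periods with $p_t>\lambda$. Write $X(I)=\sum_{t\in I}X_t$ and
\[
\langle\varphi(I)\rangle=\int_0^\infty\sum_{I\text{ at level }\lambda}\varphi(I)\,d\lambda .
\]
Then $S=\langle r_i-r_k\rangle$. Call the levels $N_t$ \emph{nested} if $N_j\le N_i$ for every block $I=\{i+1,\dots,k\}$ and every $j\in I$.

\begin{lemma}\label{lem:round}
For every $X$, $\OPT(X)=\langle\min\{C,X(I)\}\rangle$. Moreover, there is a random $\bar X\in\{0,C\}^n$ such that $\E\,\OPT(\bar X)=\OPT(X)$ and, for every nested reservation policy, $\E S(\bar X)\le S(X)$.
\end{lemma}

So a nested policy needs to be tested only on all-or-nothing demands. We build one by backward induction, starting from $M_n=\infty$. Given $M_j,\dots,M_n$ and $y\ge0$, define
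\begin{align*}
c_j(y)&=p_k,\quad k=\min\{u\ge j:M_u>y\},\\
F_j(y)&=\int_0^y\big(p_j-c_j(x)\big)\,dx .
\end{align*}
If no more demand arrives, the stored unit at height $y$ is next bought at the price $c_j(y)$. Hence $F_j(y)$ is the gain from using the lowest $y$ units in period $j$, net of buying them back.

\begin{algorithm}
\caption{Minimax Reservation for Period $t$}\label{alg:1}
\begin{algorithmic}[1]
\Require $M_{t+1},\dots,M_n$
\Ensure $M_t$
\If{$p_{t+1}\le p_t$}
\State \Return $0$
\Else
\State $t'\gets$ first period after $t$ with $p_{t'}\le p_t$
\State \Return least $y$ such that $F_j(y)\ge p_j-p_t$
\Statex \hspace{2.1cm} for all $t<j<t'$
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{Remark:} If demand comes in period $j$, a clairvoyant user who charged in period $t$ gains $p_j-p_t$ per unit. Algorithm~\ref{alg:1} reserves just enough to match this gain even if that demand turns out to be the last of the day.

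Each $F_j$ is piecewise linear with at most $n$ pieces. With binary search, $M_{n-1},\dots,M_0$ take $O(n^2\log n)$ arithmetic operations in total. To analyze them, put $m_n=0$ and
\begin{equation}\label{eq:m}
m_t(y)=\max\big\{p_t-F_t(y),\ \min\{p_t,m_{t+1}(y)\}\big\}.
\end{equation}

\begin{lemma}\label{lem:m}
Algorithm~\ref{alg:1} returns finite values, and for $t<n$:

(a) $m_t$ is continuous and nonincreasing, $0\le c_t\le m_t\le p_t$, and $c_t=m_t=p_t$ on $[0,M_t)$;

(b) $y<M_t$ if and only if $m_{t+1}(y)>p_t$;

(c) if $p_j>p_t$ for all $t<j\le u$, then $M_u\le M_t$.
\end{lemma}

\begin{theorem}\label{thm:tou}
Assume A1--A3. For every $C$ and every $\rho>0$, the reservation policy
\begin{equation}\label{eq:policy}
N_t=C\min\{1,M_t/\rho\},\qquad 1\le t<n,
\end{equation}
attains the infimum in (\ref{eq:R}). Furthermore,
\begin{equation}\label{eq:value}
R(\rho)=\sum_{t=0}^{n-1}\big(m_{t+1}(\rho)-p_t\big)^+,\quad \Lambda=\max_{0\le t<n}M_t .
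\end{equation}
\end{theorem}

With $\rho=\Lambda$, the policy earns at least $\OPT(X)/\Lambda$ on every single day. The same constant measures what is lost under a known joint law.

\begin{corollary}\label{cor:history}
Assume A1--A3. For a joint law of demand with $\E\,\OPT>0$, let $V$ and $V_{\rm res}$ be the best expected savings of all policies and of reservation policies, respectively. Over all such laws,
\[
\sup\frac{\E\,\OPT}{V}=\sup\frac{V}{V_{\rm res}}=\Lambda .
\]
\end{corollary}

\subsection{Optimal Guarantee under Dynamic Pricing}\label{sec:dyn}

Now let charging one unit in period $t$ cost $b_t$, and let discharging one unit save $s_t\le b_t$. The gap covers conversion losses and wear. We keep (\ref{eq:feas}), where $X_t$ is the most that can usefully be drawn from the battery, so a limit on discharging power is included. The savings are
\[
S=\sum\nolimits_{t=1}^n\big[s_t(r_{t-1}-r_t)^+-b_t(r_t-r_{t-1})^+\big].
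\]

The prices $(b_t,s_t)$ are bounded and adapted to the market information $(\mathcal P_t)$, whose law is known. Write $\E_t=\E[\,\cdot\mid\mathcal P_t]$. The last price need not be the lowest. The demands are adapted to a filtration $\mathcal G_t\supseteq\mathcal P_t$ that carries no extra information about the market:
\begin{equation}\label{eq:info}
\E[Y\mid\mathcal G_t]=\E_tY\quad\text{for all bounded $\mathcal P_n$-measurable }Y.
\end{equation}
A \emph{competitor} is any $(\mathcal G_t)$-adapted schedule, and $S^*$ denotes its savings. Demand may depend on its own past and on past and present prices in any way, and the competitor may know how. If demand is independent of the market, the competitor may know the whole demand path.

Put $g_n\equiv b_n$. For $1\le t<n$ and $y\ge0$, define
\begin{equation}\label{eq:g}
\begin{gathered}
\bar g_t(y)=\E_t\,g_{t+1}(y),\qquad d_t=\big(s_t-\bar g_t(0)\big)^+,\\
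g_t(y)=\min\big\{b_t,\ \bar g_t(y)+d_te^{-y}\big\}.
\end{gathered}
\end{equation}
These functions are nonincreasing and Lipschitz in $y$, and we use versions that are continuous in $y$. Set $\pmax=\E\sum_{t=1}^{n-1}d_t$. This is again the value of a unit battery under unlimited demand (see the Appendix).

\begin{algorithm}
\caption{Dynamic Reservation for Period $t<n$}\label{alg:2}
\begin{algorithmic}[1]
\Require $\rho$, $\bar g_t$, $b_t$, $s_t$, $r_{t-1}$, $X_t$
\Ensure $r_t$
\State $L_t\gets\min\{\rho,\ \inf\{y\ge0:\bar g_t(y)\le b_t\}\}$
\State $U_t\gets\min\{\rho,\ \inf\{y\ge0:\bar g_t(y)\le s_t\}\}$
\State \Return $\max\{\frac C\rho L_t,\ r_{t-1}-X_t,\ \min\{r_{t-1},\frac C\rho U_t\}\}$
\end{algorithmic}
\end{algorithm}

The two thresholds depend on market information only. For a lossless battery they coincide.

\begin{theorem}\label{thm:dyn}
Let $\rho\ge1$. For every demand process satisfying (\ref{eq:info}) and every competitor, Algorithm~\ref{alg:2} achieves
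\[
\E[S^*-\rho S]\le C\pmax e^{-\rho}.
\]
If all demands lie in $\{0,C\}$, this holds for every $\rho>0$.
\end{theorem}

\textbf{Remark:} Taking $\rho=1$ bounds the regret by $C\pmax/e$, whatever the horizon and the price dynamics. If the competitor earns $uC\pmax$ with $0<u\le2/e$, the choice $\rho=\ln(2/u)$ secures at least a fraction $1/(2\ln(2/u))$ of its savings.

The next theorem gives a converse for ideal batteries. A \emph{ramp} of a ToU tariff is a maximal run of consecutive strict rises in $p_0,\dots,p_n$.

\begin{theorem}\label{thm:lower}
Let $b_t=s_t=p_t\ge0$, $p_n=0$ and $\rho>0$. For every policy based on market information and observed demands, there are $(\mathcal P_t)$-adapted demands in $\{0,C\}$ and a competitor with
\[
\E[S^*-\rho S]\ge C\big(\pmax e^{-\rho}-\Gamma\big).
\]
The error $\Gamma$ depends only on $\rho$ and the market, and satisfies:

(a) $\Gamma\le\kappa\pmax$ if $\kappa\ge0$ and $L_t\ge L_{t-1}-\kappa$ almost surely for $1\le t<n$, where $L_0=\rho$;

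(b) for a ToU tariff, $\Gamma\le\rho\eta$, where $\eta$ is the sum over all ramps of the largest single rise in the ramp.
\end{theorem}

Together, the three theorems give a logarithmic law. Splitting a rise into $q$ equal rises means inserting $q-1$ periods with equally spaced rates. This leaves $\pmax$ unchanged.

\begin{corollary}\label{cor:log}
Assume A1--A3, and let $\delta$ be the smallest positive $p_t$. Then
\[
R(\rho)\le\pmax e^{-\rho},\qquad \Lambda\le1+\ln(\pmax/\delta).
\]
Both bounds are tight, in the following sense.

(a) Split every rise of any tariff into $q$ equal rises. As $q\to\infty$, $R(\rho)\to\pmax e^{-\rho}$ for each $\rho>0$.

(b) Take any tariff with $p_1=\delta$ and $p_t\ge\delta$ for $1\le t<n$. Split every rise except the first into $q$ equal rises. As $q\to\infty$, $\Lambda\to1+\ln(\pmax/\delta)$.
\end{corollary}

\subsection{Sizing for Storage Investment}

Return to A1--A3, and let $\pi_s>0$ be the daily cost of a unit of capacity. A perfect-foresight study values the battery at
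\[
P(C)=\E\,\OPT=\langle\E\min\{C,X(I)\}\rangle .
\]
Such a study overstates what can be earned. The right correction is to replace $\pi_s$ by
\[
\Theta=\inf_{\rho>0}\{\rho\pi_s+R(\rho)\}.
\]

\begin{corollary}\label{cor:size}
For every joint law of demand, policy (\ref{eq:policy}) has expected net profit
\[
\E S-\pi_sC\ \ge\ \frac{P(C)-\big(\rho\pi_s+R(\rho)\big)C}{\rho}.
\]
Hence capacity $C$ is profitable whenever $P(C)>\Theta C$. Conversely, for each $C$ there is a law with $P(C)=\Theta C$ under which no policy has positive expected net profit at capacity $C$. If $\pi_s<\pmax$, then $\Theta\le\pi_s\big(1+\ln(\pmax/\pi_s)\big)$.
\end{corollary}

\textbf{Remark:} For fixed $\rho$, the guaranteed profit is concave in $C$. It is maximized where $\langle\Pr\{X(I)>C\}\rangle$ crosses $\rho\pi_s+R(\rho)$. This point can be found by binary search from the distributions of the block totals alone.

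\section{Numerical Example}\label{sec:example}

The Ontario tariff used in \cite{wang} has rates $6.7$, $12.4$, $10.4$, $12.4$ and $6.7$ cents/kWh. So $(p_1,\dots,p_5)=(0,5.7,3.7,5.7,0)$ and $\pmax=7.7$.

Algorithm~\ref{alg:1} gives $M_4=M_2=M_0=0$. In period~3 it solves $5.7M_3=2$, so $M_3=20/57$. In period~1 the binding condition is $F_3(M_1)=3.7(M_1-M_3)=3.7$, so $\Lambda=M_1=77/57$.

The minimax rule is thus to fill the battery off-peak, use it freely in both peaks, and maintain a reserve of $20/77\approx26\%$ between them. It earns at least $57/77\approx74.0\%$ of the hindsight savings every day, and no policy guarantees more. The minimax regret is $R(1)=74/57\approx1.30$ cents per kWh of capacity, attained with a reserve of $20/57\approx35\%$. At the storage cost $\pi_s=2$ used in \cite{wang}, $\Theta=154/57\approx2.70$.

For comparison, suppose that periods 3 and 4 both have demand $C$ with probability $0.64$, and that otherwise there is no demand. The rule for independent demands reserves nothing in period~3, because $0.64\cdot5.7<3.7$. It earns $3.7/5.7\approx64.9\%$ of the hindsight savings, although it knows the marginal distributions exactly.

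\section{Conclusion}\label{sec:conclusion}

For an ideal battery under ToU pricing, virtual reservations remain optimal in the minimax sense when nothing is assumed about demand. The price of that ignorance is the largest reservation. Under dynamic pricing and losses, the trade-off (\ref{eq:intro}) holds with only $\pmax$ in the bound.

Our lower bounds assume a lossless battery. For a given random price process, they match (\ref{eq:intro}) only up to the error in Theorem~\ref{thm:lower}. The exact minimax policy for a given lossy battery or a given price process remains open, as do the effects of charging limits and on-site generation.

\begin{thebibliography}{99}
\bibitem{wang} Z. Wang, K. Wang, Y. Yu, and C. Wu, ``An algorithmic view on optimal storage sizing,'' arXiv:1911.03684, 2019.
\bibitem{ven} P. M. van de Ven, N. Hegde, L. Massouli\'e, and T. Salonidis, ``Optimal control of end-user energy storage,'' \emph{IEEE Trans. Smart Grid}, vol. 4, no. 2, 2013.
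\bibitem{harsha} P. Harsha and M. Dahleh, ``Optimal management and sizing of energy storage under dynamic pricing for the efficient integration of renewable energy,'' \emph{IEEE Trans. Power Syst.}, vol. 30, no. 3, 2015.
\bibitem{chau} C.-K. Chau, G. Zhang, and M. Chen, ``Cost minimizing online algorithms for energy storage management with worst-case guarantee,'' arXiv:1511.07559, 2015.
\bibitem{yang} L. Yang, M. H. Hajiesmaili, R. Sitaraman, E. Mallada, W. S. Wong, and A. Wierman, ``Online inventory management with application to energy procurement in data centers,'' arXiv:1901.04372, 2019.
\bibitem{mo} Y. Mo, Q. Lin, M. Chen, and S.-Z. J. Qin, ``Optimal online peak minimization using energy storage,'' arXiv:2103.00005, 2021.
\bibitem{correa} J. Correa, A. Cristi, P. D\"utting, M. Hajiaghayi, J. Olkowski, and K. Schewior, ``Trading prophets,'' arXiv:2305.15566, 2023.
\bibitem{azar} Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, ``Trading prophets with initial capital,'' arXiv:2510.16516, 2025.
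\bibitem{aggarwal} G. Aggarwal, A. Gupta, Y. Wang, and M. Zhao, ``Asymmetric trading prophets,'' arXiv:2607.01516, 2026.
\bibitem{ocrs} ``Nearly tight bounds for asymmetric trading prophets via two-sided OCRS,'' arXiv:2612.47460.
\bibitem{stars} J. Anunrojwong, A. Kumar, and R. Kumar, ``Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage,'' arXiv:2610.07285, 2026.
\bibitem{ball} M. O. Ball and M. Queyranne, ``Toward robust revenue management: Competitive analysis of online booking,'' \emph{Oper. Res.}, vol. 57, no. 4, 2009.
\bibitem{lan} Y. Lan, H. Gao, M. O. Ball, and I. Karaesmen, ``Revenue management with limited demand information,'' \emph{Manage. Sci.}, vol. 54, no. 9, 2008.
\bibitem{elyaniv} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, ``Optimal search and one-way trading online algorithms,'' \emph{Algorithmica}, vol. 30, no. 1, 2001.
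\bibitem{lin} Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, ``Competitive online optimization under inventory constraints,'' arXiv:1901.09161, 2019.
\bibitem{hill} T. P. Hill and R. P. Kertz, ``Stop rule inequalities for uniformly bounded sequences of random variables,'' \emph{Trans. Amer. Math. Soc.}, vol. 278, no. 1, 1983.
\bibitem{muh} A. Muharremoglu and J. N. Tsitsiklis, ``A single-unit decomposition approach to multiechelon inventory systems,'' \emph{Oper. Res.}, vol. 56, no. 5, 2008.
\end{thebibliography}

\section{Appendix}

In the proofs of the three theorems, we scale energy so that $C=\rho$ and write the competitor's level as $\rho z_t$, with $z_t\in[0,1]$. Let $\Delta_t$ be the competitor's savings in period $t$ divided by $\rho$, minus the policy's savings in that period. Then $\sum_t\Delta_t=(S^*-\rho S)/C$. Within one period, $(r,z)$ and $(r',z')$ stand for $(r_{t-1},z_{t-1})$ and $(r_t,z_t)$.

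\subsection{Proof of Lemma \ref{lem:round}}

Every schedule has $r_i-r_k\le\min\{C,X(I)\}$ on each block, which gives the upper bound on $\OPT$.

Suppose first that the demand is $C$ in periods $t_1<t_2<\cdots$ and zero elsewhere. Put $t_0=0$. Discharge $C$ at each $t_l$, having charged at the cheapest period of $[t_{l-1},t_l]$. The first discharge uses the initial energy, and the last refill takes place in period $n$. This schedule saves
\begin{equation}\label{eq:sat}
C\sum\nolimits_l\Big(p_{t_l}-\min_{t_{l-1}\le u\le t_l}p_u\Big).
\end{equation}
The $l$th bracket is the measure of the levels at which $t_l$ is the first demand in its block. So (\ref{eq:sat}) equals $C\langle\mathbf 1\{I\text{ contains a demand}\}\rangle$, which meets the upper bound.

For general $X$, draw $\theta$ uniformly from $[0,C)$. \emph{Mark} period $t$ if the interval $(\sum_{u<t}X_u,\sum_{u\le t}X_u]$ meets $\theta+C\mathbb Z$. A run $J$ of periods contains a mark with probability $\min\{1,X(J)/C\}$. Apply the schedule above to the marked periods and average over $\theta$. The average discharges at most $C\Pr\{t\text{ marked}\}\le X_t$ in period $t$, so it is feasible. It saves $\langle\min\{C,X(I)\}\rangle$, which proves the formula.

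Now let $\bar X_t=C$ if $t$ is marked, or if $t$ immediately precedes a block that contains a mark. Call periods of the second kind \emph{added}, and put $\bar X_t=0$ elsewhere. If an added period lies in a block $I$, then the block that it precedes is at a higher level and lies inside $I$. So every added period in $I$ is followed by a mark in $I$. In particular, $\bar X(I)>0$ exactly when $I$ contains a mark, and $\E\,\OPT(\bar X)=\OPT(X)$.

Let $r$ and $\bar r$ be the runs of a nested reservation policy on $X$ and $\bar X$. Fix a block $I=\{i+1,\dots,k\}$ and write $J_j=\{j+1,\dots,k\}$. Unrolling the policy and using $r_i\ge N_i$ gives
\begin{equation}\label{eq:unroll}
r_i-r_k\ge\min\Big\{X(I),\ \min_{j\in I}\big(N_i-N_j+X(J_j)\big)\Big\}.
\end{equation}
Put $G=\bar r_i-\bar r_k$. Always $G\le C$, and $G\le0$ if $I$ has no mark. Hence $\E G\le X(I)$.

Fix $j\in I$ and suppose that $J_j$ has no mark. Then $\bar X(J_j)=0$, so $\bar r_k\ge N_j$. If $I$ has a mark, then $\bar r_i=N_i$ and $G\le N_i-N_j$. If it has none, then $G\le0\le N_i-N_j$. Since $N_i-N_j\ge0$, we get
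\begin{align*}
\E G&\le N_i-N_j+C\Pr\{J_j\text{ has a mark}\}\\
&\le N_i-N_j+X(J_j).
\end{align*}
By (\ref{eq:unroll}), $\E G\le r_i-r_k$. Integrating over blocks gives $\E S(\bar X)\le S(X)$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:m}}

We use backward induction, starting from $c_n=m_n=F_n=0$. Let $t'$ be the first period after $t$ with $p_{t'}\le p_t$. For $t<j<t'$, (\ref{eq:m}) shows that $m_j(y)>p_t$ if and only if $p_j-F_j(y)>p_t$ or $m_{j+1}(y)>p_t$. Also $m_{t'}\le p_{t'}\le p_t$. Hence $m_{t+1}(y)>p_t$ exactly when $F_j(y)<p_j-p_t$ for some $t<j<t'$.

Each such $F_j$ is continuous and nondecreasing. It is unbounded, because $p_j>0$ and $c_j(y)=0$ for large $y$. So $M_t$ is finite and (b) holds.

For $y<M_t$ we have $c_t(y)=p_t$ and $F_t(y)=0$, so $m_t(y)=p_t$. For $y\ge M_t$, (b) gives
\[
c_t(y)=c_{t+1}(y)\le m_{t+1}(y)=\min\{p_t,m_{t+1}(y)\}\le m_t(y),
\]
and in particular $c_t(y)\le p_t$. Thus $F_t$ is nonnegative and nondecreasing, and (a) follows from (\ref{eq:m}).

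For (c), let $y<M_u$, so that $m_u(y)=p_u>p_t$. Applying $m_j\ge\min\{p_j,m_{j+1}\}$ repeatedly gives $m_{t+1}(y)>p_t$. By (b), $y<M_t$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:tou}}

Put
\begin{gather*}
\varepsilon_t=\big(m_{t+1}(\rho)-p_t\big)^+,\qquad R_t=\sum\nolimits_{u=t}^{n-1}\varepsilon_u,\\
D_t(r)=\int_r^\rho c_t(y)\,dy .
\end{gather*}
By Lemma~\ref{lem:m}, $\varepsilon_t>0$ exactly when $M_t>\rho$. So the formula for $\Lambda$ follows once we prove $R(\rho)=R_0$. We use two facts. First, $D_t=D_{t+1}$ on $[\min\{M_t,\rho\},\rho]$. Second, since $c_t\le p_t$,
\begin{equation}\label{eq:buy}
p_t(x-r)+D_t(x)\ge D_t(r)\qquad(r\le x\le\rho),
\end{equation}
with equality if $x\le M_t$.

\emph{Upper bound.} The levels (\ref{eq:policy}) are nested by Lemma~\ref{lem:m}(c). By Lemma~\ref{lem:round}, we may assume $X\in\{0,\rho\}^n$. Let $W_t(r,z)=D_t(r)+z\,m_t(r)$. We claim that for $1\le t<n$,
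\begin{equation}\label{eq:step}
\Delta_t+W_{t+1}(r',z')\le W_t(r,z)+\varepsilon_t .
\end{equation}
Put $\mu=\min\{p_t,m_{t+1}(r')\}$. Either $r'\ge M_t$ or $r'=\rho$, so $m_{t+1}(r')\le\mu+\varepsilon_t$ and $D_{t+1}(r')=D_t(r')$. The left side of (\ref{eq:step}) is therefore at most $A+\varepsilon_t$, where
\[
A=p_tz-z'(p_t-\mu)+p_t(r'-r)+D_t(r').
\]
If $X_t=0$, then $z'\ge z$ and $r'=\max\{r,N_t\}$. Hence
\[
A\le z\mu+D_t(r)\le z\,m_t(r)+D_t(r).
\]
If $X_t=\rho$, then $r'=N_t$, and
\begin{align*}
A&\le p_tz-p_tr+D_t(0)=p_tz-F_t(r)+D_t(r)\\
&\le z\big(p_t-F_t(r)\big)+D_t(r)\le W_t(r,z).
\end{align*}
This proves (\ref{eq:step}). Since $\Delta_n=W_n=0$ and $W_1(\rho,1)=\varepsilon_0$, summing gives $\sum_t\Delta_t\le R_0$.

\emph{Lower bound.} Fix a policy. A \emph{trade} is a pair $u<j$ with $X_j=\rho$ and no demand strictly between $u$ and $j$. Its gain is $p_j-p_u$. We prove the following claim by backward induction on $t$. Whatever $X_1,\dots,X_t$ are, one can choose later demands in $\{0,\rho\}$, and trades starting at or after $t$ with distinct end periods, so that
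\begin{equation}\label{eq:force}
\text{total gain}+\sum_{u>t}p_u(r_u-r_{u-1})\ge D_t(r_t)+R_t .
\end{equation}
By (\ref{eq:sat}), $\OPT/\rho$ is at least the total gain. So the case $t=0$ gives $(\OPT-\rho S)/C\ge R_0$, as required. The case $t=n$ is trivial.

Suppose $r_t\ge M_t$. Then $\varepsilon_t=0$. Choose $X_{t+1}=0$, so that $r_{t+1}\ge r_t$. By induction and (\ref{eq:buy}), the left side of (\ref{eq:force}) is at least $D_{t+1}(r_t)+R_{t+1}=D_t(r_t)+R_t$.

Suppose instead $r_t<M_t$, and put $y=\min\{M_t,\rho\}\ge r_t$. By Lemma~\ref{lem:m}(b) and continuity, $m_{t+1}(y)=p_t+\varepsilon_t$. Let $j$ be the first period after $t$ with $m_j(y)=p_j-F_j(y)$. It exists because $n$ qualifies. For $t<u<j$ we have $p_u\ge m_u(y)>p_u-F_u(y)$. So $F_u(y)>0$ and $M_u<y$. It follows that $\varepsilon_u=0$ and $m_u(y)=m_{u+1}(y)$. Therefore
\begin{gather*}
p_j-F_j(y)=p_t+\varepsilon_t,\qquad R_t=\varepsilon_t+R_j,\\
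D_t=D_j\text{ on }[y,\rho],\qquad p_u\ge p_t\text{ for }t<u\le j .
\end{gather*}
Choose zero demand strictly between $t$ and $j$, and let $x=r_{j-1}\ge r_t$. The policy pays at least $p_t(x-r_t)$ in those periods.

If $x>y$, then $y=M_t$ and $\varepsilon_t=0$. Choose $X_j=0$. By induction and (\ref{eq:buy}), the left side of (\ref{eq:force}) is at least
\[
p_t(x-r_t)+D_j(x)+R_j\ge D_t(r_t)+R_t .
\]

If $x\le y$, choose $X_j=\rho$ and include the trade $(t,j)$. By induction and (\ref{eq:buy}), the left side is at least
\[
(p_j-p_t)+p_t(x-r_t)-p_jx+D_j(0)+R_j .
\]
This is nonincreasing in $x$. At $x=y$, substitute $p_j-p_t=F_j(y)+\varepsilon_t$ and $F_j(y)-p_jy+D_j(0)=D_j(y)$. The expression becomes $p_t(y-r_t)+D_t(y)+R_t$, which equals $D_t(r_t)+R_t$.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:history}}

Theorem~\ref{thm:tou} gives $\E\,\OPT/\Lambda\le V_{\rm res}\le V\le\E\,\OPT$. So both suprema are at most $\Lambda$.

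Fix $\rho<\Lambda$. The lower bound in Theorem~\ref{thm:tou} uses only demands in $\{0,C\}^n$. On this finite set the policies form a polytope, and $S$ is linear on it. By the minimax theorem, there is a law on $\{0,C\}^n$ with
\begin{equation}\label{eq:law}
\E\,\OPT-\rho V\ge CR(\rho)>0 .
\end{equation}
This proves the first equality.

Number the $2^n$ demand paths, and add $\xi l$ to $X_1$ on path number $l$, where $0<\xi<2^{-n}C$. Now $X_1$ reveals the whole path, so a policy can earn $\OPT$, which has not decreased. Under any reservation policy, each $r_t$ changes by at most $2^n\xi$. So $V_{\rm res}$ changes by $O(\xi)$, and (\ref{eq:law}) gives $V/V_{\rm res}>\rho$ for small $\xi$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:dyn}}

There are two cases in (\ref{eq:g}). If $d_t>0$, then $g_t=\bar g_t+d_te^{-y}$, $g_t(0)=s_t$ and $L_t=U_t=0$. If $d_t=0$, then $g_t=\min\{b_t,\bar g_t\}$. In both cases, $g_t(0)$ is the point of $[s_t,b_t]$ nearest to $\bar g_t(0)$.

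This explains $\pmax$. Under unlimited demand, backward induction shows that a unit battery entering period $t$ at level $z$ is worth $\E_t\sum_{u=t}^{n-1}d_u-(1-z)g_t(0)$. It is optimal to empty it if $\bar g_t(0)<s_t$, to fill it if $\bar g_t(0)>b_t$, and otherwise to wait.

Define
\[
\Phi_t(r,z)=\int_r^\rho g_t(y)\,dy-(1-z)\,g_t(r),
\]
and let $\bar\Phi_t$ be the same expression with $\bar g_t$ in place of $g_t$.

\emph{Step 1: the trades in period $t<n$.} Put $\lambda=g_t(r')\le b_t$. Algorithm~\ref{alg:2} has three properties.
\begin{itemize}
\item If $r'>r$, then $r'=L_t>0$, so $g_t=b_t=\lambda$ on $[0,r']$.
\item If $r'<r$, then $r'\ge U_t$ and $U_t<\rho$, so $\lambda\le s_t$.
\item If $\lambda<s_t$, then $r'>U_t$, because $g_t\ge s_t$ on $[0,U_t]$. Hence $r'=r-X_t$.
\end{itemize}
So the policy saves exactly $\lambda(r-r')+(s_t-\lambda)^+X_t$. Since $\lambda\le b_t$ and $z-z'\le X_t/\rho$, the competitor's savings divided by $\rho$ are at most $\lambda(z-z')+(s_t-\lambda)^+X_t/\rho$. For $\rho\ge1$ we obtain
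\[
\Delta_t\le\lambda\big[(z-z')-(r-r')\big].
\]
If $X_t\in\{0,\rho\}$, this holds for every $\rho>0$, because $\lambda<s_t$ then forces $r'>0$ and so $X_t=0$.

If $r\ge r'$, then $g_t\le\lambda$ on $[r',r]$. If $r<r'$, then $g_t=\lambda$ on $[r,r']$. In either case,
\begin{align*}
&\Phi_t(r,z)-\Phi_t(r',z')\\
&\quad\ge-\lambda(r-r')-(1-z)\lambda+(1-z')\lambda\ \ge\ \Delta_t .
\end{align*}

\emph{Step 2: passing to the next period.} By (\ref{eq:info}), the conditional expectation of $\Phi_{t+1}(r',z')$ given $\mathcal G_t$ is $\bar\Phi_t(r',z')$. If $d_t>0$, direct integration gives
\begin{equation}\label{eq:drift}
(\bar\Phi_t-\Phi_t)(r',z')=d_t\big(e^{-\rho}-z'e^{-r'}\big)\le d_te^{-\rho}.
\end{equation}
If $d_t=0$ and $L_t<\rho$, then $\bar g_t=g_t$ on $[r',\rho]$, and the difference is zero. If $d_t=0$ and $L_t=\rho$, then $r'=\rho$, and the difference is $-(1-z')(\bar g_t(\rho)-g_t(\rho))\le0$.

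Finally, $\Phi_1(\rho,1)=0$. In period $n$ both batteries are filled at the price $b_n$, so $\Delta_n=\Phi_n(r_{n-1},z_{n-1})$. Summing the two steps gives $\E\sum_t\Delta_t\le e^{-\rho}\,\E\sum_td_t$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}

Replace the policy by its mean. For $0\le t<n$, let $z_t=1$ if $r_t\le L_t$ and $L_t>0$, and let $z_t=0$ otherwise. Set $X_{t+1}=\rho z_t$ and $z_n=1$. Then $z_0=1$, and the competitor is feasible and adapted.

The function $h_t=p_t-g_t$ is nonnegative and nondecreasing, and it vanishes on $[0,L_t]$. Put
\[
\Psi_t(r,z)=\int_0^rh_t(y)\,dy+(1-z)h_t(r)\ge0 .
\]
The quantity $\Phi_t(r,z)-\Psi_t(r,z)-p_t(z-r)$ does not depend on $(r,z)$. Hence
\[
\Delta_t=\Phi_t(r,z)-\Phi_t(r',z')+\Psi_t(r',z')-\Psi_t(r,z).
\]

We bound the $\Psi$ terms first. If $z=0$, there is no demand, so $r'\ge r$. Then $\Psi_t(r',z')\ge\Psi_t(r,z)$: by monotonicity if $z'=0$, and because $r\le r'\le L_t$ if $z'=1$. If $z=1$, then $r\le L_{t-1}$, so $\Psi_t(r,z)\le\int_0^{L_{t-1}}h_t$.

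Next, $(\bar\Phi_t-\Phi_t)(r',z')\ge d_te^{-\rho}$. If $d_t>0$, then $z'=0$, and (\ref{eq:drift}) is an equality. If $d_t=0$ and $z'=0$, then $\bar g_t=g_t$ on $[r',\rho]$. If $d_t=0$ and $z'=1$, the difference is $\int_{r'}^\rho(\bar g_t-g_t)\ge0$.

Summing as in the previous proof gives the theorem with
\[
\Gamma=\E\sum_{t=1}^{n-1}\int_0^{L_{t-1}}h_t(y)\,dy .
\]
For both estimates, note that $\E_{t-1}g_t(y)\ge p_{t-1}$ whenever $L_{t-1}>0$ and $y\le L_{t-1}$. For $t=1$, this holds because $g_1\ge0=p_0$.

(a) The $t$th integral is at most $\kappa h_t(L_{t-1})$. Its conditional expectation is at most $\kappa(\E_{t-1}p_t-p_{t-1})^+$. Since $p_0=p_n=0$, the expected sum of these positive drifts is at most the expected sum of the negative drifts, which is $\pmax$.

(b) Fix $y<\rho$. Period $t$ contributes at $y$ only if $L_t<y<L_{t-1}$ and $h_t(y)>0$. In that case $h_t(y)\le p_t-p_{t-1}$, so the step from $t-1$ to $t$ is a rise. Along a ramp, $L$ is nonincreasing: if $p_t>p_{t-1}$ and $x<L_t$, then $g_t(x)=p_t>p_{t-1}$, so $x<L_{t-1}$. Thus at most one step of each ramp contributes at $y$. Integrating over $y$ gives $\Gamma\le\rho\eta$.\hfill$\blacksquare$

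\subsection{Proof of Corollary \ref{cor:log}}

By the proof of Theorem~\ref{thm:tou}, restricting the demands to $\{0,C\}^n$ does not change $R(\rho)$. Theorem~\ref{thm:dyn}, applied to each deterministic demand path, gives $R(\rho)\le\pmax e^{-\rho}$ for all $\rho>0$.

Let $\ell=\max\{M_t:p_t>0\}$. If $0<y<\ell$, then $m_t(y)=p_t\ge\delta$ for some $t$. By (\ref{eq:m}), $m_{u+1}\le m_u+(m_{u+1}-p_u)^+$ for each $u$, and $m_0=0$. Summing over $u<t$ gives
\[
\delta\le R(y)\le\pmax e^{-y}.
\]
So $\ell\le\ln(\pmax/\delta)$. For $y\ge\ell$ every $c_j(y)$ is zero, so $F_j(\ell+1)\ge p_j$ for all $j$. Algorithm~\ref{alg:1} then gives $\Lambda\le\ell+1$.

(a) After splitting, $\eta\le\pmax/q$. Apply Theorem~\ref{thm:lower}(b).

(b) Consider the split tariff. Backward induction in (\ref{eq:g}) gives $g_t(y)\ge\min\{\delta,\ e^{-y}\sum_{u\ge t}d_u\}$ for $1\le t<n$. So $h_1=0$ on $[0,\ell]$, and the first rise contributes nothing to $\Gamma$ when $\rho=\ell$. The proof of Theorem~\ref{thm:lower}(b) now yields
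\[
R(\ell)\ge\pmax\big(e^{-\ell}-\ell/q\big).
\]
(If $\ell=0$, this holds with $R(0)=\pmax$ read from (\ref{eq:value}).) On the other hand, $M_t\le\ell$ for $1\le t<n$, so (\ref{eq:value}) gives $R(\ell)=m_1(\ell)\le\delta$. Since also $\ell\le\ln(\pmax/\delta)$, we conclude that $\ell\to\ln(\pmax/\delta)$.

Finally, $c_1(y)\ge\delta=p_1$ for $y<\ell$, so $F_1(y)\le\delta(y-\ell)^+$. Algorithm~\ref{alg:1} requires $F_1(M_0)\ge\delta$. Hence $\Lambda\ge M_0\ge\ell+1$.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:size}}

The first inequality is Theorem~\ref{thm:tou} in expectation. If $P(C)>\Theta C$, its right side is positive for some $\rho$.

For the converse, maximize $P(C)/C$ over laws on $\{0,C\}^n$, subject to $\E S\le\pi_sC$ for each of the finitely many extreme policies. This is a linear program, and zero demand is feasible. Nonnegative dual multipliers with sum $\rho$ amount to $\rho$ times a mixture of these policies. By duality and Theorem~\ref{thm:tou}, the optimum is $\min_{\rho\ge0}\{\rho\pi_s+R(\rho)\}$, with $R(0)=\pmax$. By (\ref{eq:value}), $R$ is continuous at $0$, so the optimum equals $\Theta$. An optimal law has the required property.

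For the last claim, take $\rho=\ln(\pmax/\pi_s)$ and use Corollary~\ref{cor:log}.\hfill$\blacksquare$

\end{document}
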